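\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\renewcommand{\thelem}{B\arabic{lem}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Lin}{\mathcal L}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\bf RSS-Based Localization Inside a Random Sensor Field: Asymptotic Efficiency in Linear Time under Unknown Rough Mat\'ern-Type Shadowing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider locating a source in two or three dimensions from $n$ received signal strength measurements taken in a bounded region. Hu et al.\ gave a two-step estimator that asymptotically attains the Cram\'er--Rao lower bound (CRLB) in $O(n)$ time. They require independent Gaussian noise, a known transmit power and path loss exponent, and sensors that stay away from the source. We first obtain the same conclusion with the separation weakened to a growth condition on the inverse distances, and with two of their other geometric conditions removed. The growth condition cannot be relaxed from little-$o$ to big-$O$. We then add to the noise a stationary Gaussian shadowing field with a Mat\'ern-type spectrum of smoothness $\nu\in(0,1)$, under which a separated source cannot be estimated consistently. For i.i.d.\ sensors whose density is bounded, and is continuous and positive at the source, we construct an $O(n)$ two-step estimator that needs no knowledge of the transmit power, the path loss exponent, the noise variance, the shadowing covariance or the sensor density. It attains, in distribution, the CRLB of the model in which all of these are known. Its error has order $n^{-(1+\nu)/(3+2\nu)}$ in space and $(n\ln n)^{-1/2}$ in the plane, with explicit limiting covariances.
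\end{abstract}

\noindent\textbf{Keywords:} Received signal strength, Source localization, Correlated shadowing, Asymptotic efficiency, Adaptive estimation, Two-step estimators

\section{Introduction}

Finding a transmitter from the readings of distributed receivers is a basic task in wireless networking, spectrum monitoring and surveillance. Received signal strength (RSS) is a convenient measurement for it, because almost every radio reports RSS and no common clock is needed. Very large numbers of readings can therefore be collected. One would like an estimator that uses all the information in them at a cost proportional to their number $n$.

The likelihood of the RSS model is not concave, so maximizing it does not directly give such an estimator. Hu et al.\ \cite{Hu} used a two-step scheme, as had been done for range measurements in \cite{Zeng}. They proved that a linear least squares (LS) estimate followed by one Gauss--Newton (GN) iteration is asymptotically normal, with covariance given by the Cram\'er--Rao lower bound (CRLB). To our knowledge this is the strongest efficiency guarantee for a linear-time RSS estimator. It assumes that the noise is independent and Gaussian, that the transmit power $P_0$ and the path loss exponent $\alpha$ are known, and that the sensors are separated from the source. In addition, the empirical distribution of the sensors must converge to a limit that is carried by no hyperplane and, if the noise variance is unknown, by no sphere.

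Other work addresses these restrictions individually. Estimators for an unknown path loss model or transmit power appear in \cite{Li06,Li26}. Patra et al.\ \cite{Patra} obtain $\sqrt n$-consistency for an unknown smooth monotone attenuation with independent observations. Bergel and Noam \cite{Bergel} give error bounds that depend strongly on the sensors close to the source. Shadowing is known to be spatially correlated \cite{Gud}, and its effect on localization is studied in \cite{Patwari,Vaghefi}. Dil et al.\ \cite{Dil} found that with correlated noise in the far field the CRLB stops decreasing as the sampling becomes dense.

Many sensors in a bounded region are necessarily close to each other, so correlation matters most in the very regime where the asymptotic theory is meant to apply. We know of no estimator that has been proved efficient there. This paper makes two contributions, collected in Theorem \ref{thm:main}.
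\begin{enumerate}[(i)]
\item For independent Gaussian noise and known $P_0,\alpha$, we extend the theorem of \cite{Hu} to all bounded, uniformly non-cohyperplanar deployments that satisfy the growth condition \eqref{eq:growth}. Separation, convergence of the deployment and non-cohypersphericity are not needed, even when the noise variance is unknown.
\item Our main result allows an additional Gaussian shadowing field with a Mat\'ern-type spectrum of smoothness $\nu\in(0,1)$, possibly anisotropic. If the source lies inside an i.i.d.\ sensor field (Assumption \ref{as:inside}), then a linear-time estimator that is given only the sensor positions and the readings attains the CRLB of the fully specified model.
\end{enumerate}
In (ii) the CRLB involves the inverse of a dense and unknown $n\times n$ covariance matrix, which the estimator never forms.

The first difficulty is that $\ln\|p-p_i\|$ is singular at every sensor, and the initial error can be as large as the spacing of the sensors. We linearize at a point lifted slightly into an extra dimension, which gives Taylor bounds valid for all sensors at once. The second difficulty is that, under shadowing, the information lies within an unknown and shrinking distance of the source. We start from the strongest sensor and read this distance off two local fits of the path loss exponent. In the plane, a windowed GN iteration is then efficient. In space, the optimal weights depend on the shadowing covariance, and we learn it from the surrounding sensors.

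Several ingredients are classical. One-step estimation and the discretization of preliminary estimates are due to Le Cam; see \cite{vdV}. Learning a covariance from neighboring cells is the idea of sample matrix inversion in radar \cite{Reed}. Our bounds on the information use the Cameron--Martin norm, as is usual in fixed-domain spatial statistics \cite{Stein,Bolin}. The normalization $\sqrt{n\ln n}$ is familiar from other models whose information diverges logarithmically \cite{IH,CK}.

Section \ref{sec:model} states the model and Section \ref{sec:loc} treats localizability. Section \ref{sec:two} computes the CRLB and describes the second step. Section \ref{sec:first} constructs the first step. Section \ref{sec:alg} gives the algorithm and the main theorem, and Section \ref{sec:con} concludes. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

\textbf{Notation.} The symbols $O_p$ and $o_p$ have their usual meaning, $\preceq$ is the Loewner order, and $\Phi$ is the standard normal distribution function. Matrix norms are spectral unless marked as Frobenius. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The Fourier transform is $\F f(\xi)=\int e^{-\mathrm i\xi^Tx}f(x)\,dx$.

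\section{Problem formulation}\label{sec:model}

A source at an unknown point $p^0\in\R^m$, $m\in\{2,3\}$, is observed by sensors at known points $p_1,\dots,p_n$. Put $d_i=\|p_i-p^0\|$. The power $P_i$ received by sensor $i$ obeys
\[
10\log_{10}P_i=10\log_{10}P_0-10\alpha\log_{10}d_i-e_i .
\]
With $y_i=-10\log_{10}P_i$, $a=-10\log_{10}P_0$ and $\gamma=10\alpha/\ln 10$, this reads
\begin{equation}\label{eq:model}
y_i=a+\gamma\ln d_i+e_i,\qquad e_i=g(p_i)+\omega_i .
\end{equation}
Here $g$ is the shadowing field and $\omega_i$ is the part of the noise particular to sensor $i$. The model of \cite{Hu} is the case $g\equiv0$.

\begin{assum}\label{as:basic}
We have $\gamma>0$, and the $\omega_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the sensors. The source and the sensors lie in a fixed bounded set, and all $d_i>0$.
\end{assum}

Assumption \ref{as:basic} is in force throughout.

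\begin{assum}\label{as:shadow}
The field $g$ is centered, stationary and Gaussian, and is independent of the $\omega_i$ and the sensors. Its covariance is $\E g(x)g(0)=(2\pi)^{-m}\int e^{\mathrm i\xi^Tx}S(\xi)\,d\xi$ with $S$ even. For some $\nu\in(0,1)$ and $\kappa=m+2\nu$,
\[
c(1+\|\xi\|)^{-\kappa}\le S(\xi)\le C(1+\|\xi\|)^{-\kappa}.
\]
If $m=3$, the limit $S_\infty(\xi)=\lim_{t\to\infty}t^\kappa S(t\xi)$ also exists for every $\xi\ne0$.
\end{assum}

\begin{rem}
This covers all Mat\'ern covariances with $\nu<1$ and their geometrically anisotropic versions. Gudmundson's exponential model \cite{Gud} has $\nu=1/2$. Since
\begin{equation}\label{eq:fbm}
\int(1-\cos\xi^Tx)\|\xi\|^{-\kappa}d\xi=c\|x\|^{2\nu},
\end{equation}
we have $\E(g(x)-g(x'))^2\le C\|x-x'\|^{2\nu}$. We work with the continuous version of $g$ given by Kolmogorov's criterion.
\end{rem}

\section{Asymptotic localizability under shadowing}\label{sec:loc}

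In \cite{Hu} the source and the sensors lie in disjoint bounded sets, which the proofs there treat as compact. Under shadowing, this geometry rules out consistency. The next statement is an instance of the known fact that a smooth mean cannot be learned on a fixed domain \cite{Stein,Bolin}, and it agrees with the findings of \cite{Dil}.

\begin{prop}\label{prop:out}
Let Assumption \ref{as:shadow} hold, let the sensors lie in a compact set $\mathcal P$, and let $p\ne p'$ lie outside $\mathcal P$. There is $c>0$ such that for every $n$ and every estimator $\wh p$, even one that knows $a,\gamma,\sigma$ and $S$,
\[
\Prob_p\big(\|\wh p-p\|\ge\tfrac12\|p-p'\|\big)+\Prob_{p'}\big(\|\wh p-p'\|\ge\tfrac12\|p-p'\|\big)\ge c .
\]
\end{prop}

We therefore let the sensors surround the source.

\begin{assum}\label{as:inside}
The source is fixed. The sensors are i.i.d.\ with a bounded density $\rho$ that is continuous at $p^0$, and $\rho_0=\rho(p^0)>0$.
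\end{assum}

\begin{thm}\label{thm:strong}
Under Assumptions \ref{as:shadow}--\ref{as:inside}, the position $\wt p$ of the sensor with the largest received power satisfies $\wt p-p^0=O_p(n^{-1/m})$.
\end{thm}

\section{The CRLB and the two-step estimator}\label{sec:two}

This section first determines the information in \eqref{eq:model}. It then shows that a single linearized fit recovers this information from a suitable first step.

\subsection{The Fisher information}

Let $D(x)=x/\|x\|^2$ and $D_i=D(p^0-p_i)$, and let $J$ be the $n\times m$ matrix with rows $D_i^T$. Let $\Sigma$ be the covariance matrix of $e=(e_1,\dots,e_n)^T$ given the sensors. When everything except $p^0$ is known, the Fisher information and the normalized score are
\[
F_n=\gamma^2J^T\Sigma^{-1}J,\qquad \Delta_n=\gamma F_n^{-1/2}J^T\Sigma^{-1}e\sim\mathcal N(0,I).
\]

\begin{defn}\label{def:eff}
An estimator $\wh p$ is asymptotically efficient if $F_n^{1/2}(\wh p-p^0)=\Delta_n+o_p(1)$.
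\end{defn}

Under the assumptions of \cite{Hu}, this gives the limit law proved there. When $g\equiv0$ we use the following condition, in which the sensors and the source may change with $n$. Let $\bar p=n^{-1}\sum_ip_i$, $C_n=n^{-1}\sum_i(p_i-\bar p)(p_i-\bar p)^T$ and $\lambda_n=\lambda_{\min}(J^TJ)$.

\begin{assum}\label{as:geom}
For large $n$ we have $C_n\succeq cI$, and
\begin{equation}\label{eq:growth}
\sum_{i=1}^nd_i^{-3}=o\big(n\sqrt{\lambda_n}\big).
\end{equation}
For random sensors, the first condition is to hold with probability tending to one, and $o$ is read as $o_p$.
\end{assum}

\begin{prop}\label{prop:geom}
\begin{enumerate}[(i)]
\item Assumption \ref{as:geom} holds if $C_n\succeq cI$ and $\min_id_i\ge c$ for large $n$, and hence in the setting of \cite{Hu}. It also holds under Assumption \ref{as:inside}.
\item Let $g\equiv0$. There are a deployment and two sequences of sources, each satisfying Assumption \ref{as:geom} with $O$ in place of $o$, such that no estimator is asymptotically efficient for both.
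\end{enumerate}
\end{prop}

Under shadowing the information has the following form.

\begin{thm}\label{thm:fisher}
Under Assumptions \ref{as:shadow}--\ref{as:inside}, $F_n/N_n\to\I$ in probability, where $\I$ is positive definite and
\begin{align*}
m=2:\quad &N_n=n\ln n, &&\I=\frac{\pi\gamma^2\rho_0}{2\sigma^2}\,\frac{\nu}{1+\nu}\,I;\\
m=3:\quad &N_n=n^{1-1/\kappa}, &&\I=\frac{\pi\gamma^2}{2}\int_{\R^3}\frac{\xi\xi^T}{\|\xi\|^6\,\big(\sigma^2/\rho_0+S_\infty(\xi)\big)}\,d\xi .
\end{align*}
\end{thm}

For the exponential model in space, the error scale is thus $n^{-3/8}$. The next result shows that $F_n$ is the right benchmark in spite of the singularities.

\begin{prop}\label{prop:lan}
Suppose that $g\equiv0$ and Assumption \ref{as:geom} holds, or that Assumptions \ref{as:shadow}--\ref{as:inside} hold. For fixed $t\in\R^m$, the log-likelihood ratio of $p^0+F_n^{-1/2}t$ to $p^0$, given the sensors, is $t^T\Delta_n-\|t\|^2/2+o_p(1)$.
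\end{prop}

By Le Cam's third lemma, the normalized error of an efficient estimator tends to $\mathcal N(0,I)$ under each of these local alternatives. By H\'ajek's convolution theorem, any limit law common to all of them is a convolution of $\mathcal N(0,I)$ with another law \cite{IH,vdV}.

\subsection{The two-step estimator}

Step 1 supplies an initial estimate $\wt p$ with error $O_p(r)$, where $r=r_n$ is known. Step 2 linearizes the model using the lifted distances and gradients
\[
s_i=\sqrt{\|\wt p-p_i\|^2+r^2},\qquad \wt D_i=(\wt p-p_i)/s_i^2 .
\]
It has two forms.

\medskip\noindent\textbf{Windowed iteration.} Fix a piecewise polynomial $C^2$ function $w:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Given a bandwidth $h\in(0,\infty]$ and values $\wh a,\wh\gamma$, put $w_i=w(s_i/h)$ and
\begin{equation}\label{eq:gn}
\wh p=\wt p+\Big(\wh\gamma\sum_iw_i\wt D_i\wt D_i^T\Big)^{-1}\sum_iw_i\wt D_i\,(y_i-\wh a-\wh\gamma\ln s_i).
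\end{equation}

\noindent\textbf{Block iteration} ($m=3$). Given a finite $h$, put
\[
\ell=h/\ln n,\qquad L=\lceil\ln n\,\ln\ln n\rceil,\qquad H=(2L+1)\ell .
\]
Cells are the cubes of side $\ell$ centered at the points of $\ell\mathbb Z^3$. Let $c_0$ be the center nearest to $\wt p$. Block $q\in\mathbb Z^3$ consists of the cells centered at $c_{q,j}=c_0+Hq+\ell j$, $j\in\{-L,\dots,L\}^3$. Block $0$ is used to locate the source. The blocks in
\[
\Q=\{q:\ 1\le\|q\|_\infty\le1/(H\ln n)\}
\]
are used to learn the covariance.

Let $k$ be the smallest number of sensors in a cell of any of these blocks, and keep the first $k$ sensors of each cell. For $x\in\R^n$, let $\bar x_q$ be the vector of cell averages of $x$ over the kept sensors of block $q$. Let the rows of $U$ be an orthonormal basis of the vectors in $\R^{(2L+1)^3}$ with zero sum, and define $A_qx=\sqrt k\,U\bar x_q$. Thus $A_qA_q^T=I$, and $A_q$ annihilates constants. Let $Z$ be $A_0$ times the $n\times4$ matrix with rows $(\ln s_i,\wt D_i^T)$. We set
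\begin{equation}\label{eq:block}
\begin{gathered}
\wh\Omega=\frac1{|\Q|}\sum_{q\in\Q}(A_qy)(A_qy)^T,\\
\begin{bmatrix}\check\gamma\\ \check\delta\end{bmatrix}=(Z^T\wh\Omega^{-1}Z)^{-1}Z^T\wh\Omega^{-1}A_0y,\qquad
\wh p=\wt p+\check\delta/\check\gamma .
\end{gathered}
\end{equation}

Write $h_0=n^{-1/\kappa}$. At this scale the increments of $g$ are as large as the local average of the $\omega_i$. Also write $\mu(t)=a+g(p^0)+\gamma\ln t$.

\begin{prop}\label{prop:step}
\begin{enumerate}[(i)]
\item Let $g\equiv0$ and let Assumption \ref{as:geom} hold. If $r=n^{-1/2}$ and $\wt p-p^0=O_p(r)$, then \eqref{eq:gn} with $h=\infty$ and $(\wh a,\wh\gamma)=(a,\gamma)$ is asymptotically efficient.
\item Let Assumptions \ref{as:shadow}--\ref{as:inside} hold, $r=n^{-1/m}$ and $\wt p-p^0=O_p(r)$. Let $h$ be a possibly random integer power of $2$ with $\ln(h/h_0)=O_p(1)$. If $m=3$, then \eqref{eq:block} is asymptotically efficient. If $m=2$ and
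\begin{equation}\label{eq:calneed}
|\wh\gamma-\gamma|+|\wh a+\wh\gamma\ln h-\mu(h)|=O_p(h_0^\nu),
\end{equation}
then \eqref{eq:gn} is asymptotically efficient.
\end{enumerate}
\end{prop}

The inputs $\wt p,h,\wh a,\wh\gamma$ may be computed from the same data. The next section constructs them.

\section{Deriving the first-step estimators}\label{sec:first}

\subsection{Independent noise with unknown variance}

Let $g\equiv0$ and $\Gamma_i=\exp(2(y_i-a)/\gamma)$. As observed in \cite{Hu}, $\E\Gamma_i=bd_i^2$ with $b=\exp(2\sigma^2/\gamma^2)$, which gives a linear regression when $b$ is known. For unknown $b$, that paper estimates $b$ as the coefficient of $\|p_i\|^2$, and this is why it excludes sensors on a sphere. We use the second moment $\E\Gamma_i^2=b^4d_i^4$ instead.

Let $\Pi$ be the orthogonal projector onto the column space of the matrix with rows $(1,p_i^T,\|p_i\|^2)$, whatever its rank. Define
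\begin{equation}\label{eq:ls}
\wh b=\frac{\|\Gamma\|}{\|\Pi\Gamma\|},\qquad
\wt p=-\frac1{2n}C_n^{-1}\sum_i(p_i-\bar p)\big(\Gamma_i/\wh b-\|p_i\|^2\big).
\end{equation}

\begin{prop}\label{prop:ls}
If $g\equiv0$ and $C_n\succeq cI$ with probability tending to one, then \eqref{eq:ls} satisfies $\wt p-p^0=O_p(n^{-1/2})$.
\end{prop}

\subsection{Shadowing with unknown parameters}

Now let $\wt p$ be the strongest sensor and $r=n^{-1/m}$. Put $\chi(s)=\max\{0,1-|s-2|\}$. For $t>0$, let $(\wh a(t),\wh\gamma(t))$ minimize
\begin{equation}\label{eq:cal}
\sum_i\chi(s_i/t)\,(y_i-a'-\gamma'\ln s_i)^2
\end{equation}
over $(a',\gamma')$. Shadowing perturbs the fitted slope by about $t^\nu$, so the slopes at two scales reveal $\nu$. Define
\begin{equation}\label{eq:band}
\wh\nu=-\frac{10\ln|\wh\gamma(n^{-1/10})-\wh\gamma(n^{-1/5})|}{\ln n}\ \text{ clipped to }[0,1],\qquad
\wh h=2^{-\lceil(\log_2n)/(m+2\wh\nu)\rceil}.
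\end{equation}

\begin{prop}\label{prop:cal}
Let Assumptions \ref{as:shadow}--\ref{as:inside} hold. For deterministic $t\to0$ with $t/r\to\infty$,
\[
|\wh\gamma(t)-\gamma|+|\wh a(t)+\wh\gamma(t)\ln t-\mu(t)|=O_p(t^\nu+r/t).
\]
Moreover, $\wh\nu-\nu=O_p(1/\ln n)$ and $\ln(\wh h/h_0)=O_p(1)$.
\end{prop}

\section{Algorithm for RSS-based localization}\label{sec:alg}

Algorithm \ref{alg} combines the two steps. If an operation is undefined, or if $k<(2L+1)^3$ in the block iteration, it returns the position of the strongest sensor. We count arithmetic operations, comparisons, rounding and elementary functions at unit cost.

\begin{algorithm}[ht]
\caption{Two-step localization}\label{alg}
\begin{algorithmic}[1]
\Require $\{p_i,y_i\}_{i=1}^n$; in the model without shadowing, also $a$ and $\gamma$.
\If{the model has no shadowing}
\State Set $r=n^{-1/2}$ and compute $\wt p$ by \eqref{eq:ls};
\State Compute $\wh p$ by \eqref{eq:gn} with $h=\infty$ and $(\wh a,\wh\gamma)=(a,\gamma)$;
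\Else
\State Set $r=n^{-1/m}$, let $\wt p$ be the strongest sensor, and compute $h=\wh h$ by \eqref{eq:band};
\State If $m=2$, compute $\wh p$ by \eqref{eq:gn} with $(\wh a,\wh\gamma)=(\wh a(h),\wh\gamma(h))$;
\State If $m=3$, compute $\wh p$ by \eqref{eq:block};
\EndIf
\Ensure $\wh p$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $m\in\{2,3\}$ and let Assumption \ref{as:basic} hold. Algorithm \ref{alg} uses $O(n)$ operations. Its output is consistent and asymptotically efficient in each of the following cases.
\begin{enumerate}[(i)]
\item $g\equiv0$, $P_0$ and $\alpha$ are known, and Assumption \ref{as:geom} holds. The variance $\sigma^2$ is unknown.
\item Assumptions \ref{as:shadow}--\ref{as:inside} hold. All of $P_0,\alpha,\sigma,\nu,S$ and $\rho$ are unknown. With $N_n$ and $\I$ as in Theorem \ref{thm:fisher},
\[
\sqrt{N_n}\,(\wh p-p^0)\to\mathcal N(0,\I^{-1})\quad\text{in distribution}.
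\]
\end{enumerate}
\end{thm}

By Proposition \ref{prop:geom}(i), case (i) contains the consistency and efficiency guarantee of \cite{Hu}, for known and for unknown variance.

\section{Conclusion}\label{sec:con}

Efficient RSS localization in linear time does not require the source to be separated from the sensors. For a source inside an i.i.d.\ sensor field, it remains possible under rough Mat\'ern-type shadowing, and ignorance of the propagation constants and of the covariance then costs nothing to first order.

The results concern limit laws, and they take the log-distance model as exact at all distances. Several remainders vanish only logarithmically. The block sizes were chosen for the proof, and we report no simulations and claim no finite-sample performance. We have not treated smoothness $\nu\ge1$, or unknown $P_0,\alpha$ in the absence of shadowing.

\appendix
\section*{Appendix A: Proofs of results}
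\setcounter{section}{1}\setcounter{subsection}{0}
\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}

We write $g_i=g(p_i)$ and $g_0=g(p^0)$. We fix a smooth radial function $\eta:\R^m\to[0,1]$ equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$, and a constant $B$ that is a power of $2$ and exceeds every $d_i$. The remainders $R_i$ are defined in Lemma \ref{lem:lift}, and the norm $\|\cdot\|_S$ in Lemma \ref{lem:cm}.

When only Assumption \ref{as:geom} is used, we may take the sensors to be deterministic. Indeed, for random sensors every subsequence has a further subsequence along which the conditions hold almost surely, and we then condition on the sensors.

\subsection{Proof of Proposition \ref{prop:out}}

On $\mathcal P$, the function $\gamma\ln(\|x-p\|/\|x-p'\|)$ agrees with some $f\in C_c^\infty(\R^m)$, and $\|f\|_S<\infty$. Given the sensors, the two laws of $y$ are Gaussian with common covariance $\Sigma$. By Lemma \ref{lem:cm}, their means are at Mahalanobis distance at most $\|f\|_S$. The two error probabilities of any test therefore sum to at least $2\Phi(-\|f\|_S/2)$. Apply this to the test that selects the point nearer to $\wh p$. \qed

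\subsection{Proof of Theorem \ref{thm:strong}}

We use the first-moment count that is standard for propagation losses \cite{BKK}. Let $r=n^{-1/m}$, let $j$ index the strongest sensor, and let $j'$ index the nearest one. Let $G$ be the supremum of $|g|$ on the bounded sensor region, which is finite almost surely. Since $y_j\le y_{j'}$ and $\omega_{j'}\sim\mathcal N(0,\sigma^2)$, Lemma \ref{lem:design}(i) gives
\[
d_je^{\omega_j/\gamma}\le d_{j'}e^{(\omega_{j'}+2G)/\gamma}=O_p(r).
\]
For fixed $K'$, a union bound and the boundedness of $\rho$ give
\[
\Prob\big(\exists i:\ d_i>Kr,\ d_ie^{\omega_i/\gamma}\le K'r\big)\le C(K')^m\,\E\big[e^{-m\omega_1/\gamma}\mathbf 1\{e^{-\omega_1/\gamma}>K/K'\}\big].
\]
The right side does not depend on $n$ and tends to $0$ as $K\to\infty$. Hence $d_j=O_p(r)$. \qed

\subsection{Proof of Proposition \ref{prop:geom}}

(i) We have
\begin{equation}\label{eq:lam}
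J^TJ\succeq B^{-4}\sum_i(p^0-p_i)(p^0-p_i)^T\succeq B^{-4}nC_n ,
\end{equation}
so $C_n\succeq cI$ implies $\lambda_n\ge cn$. For separated sensors $\sum_id_i^{-3}=O(n)$, and \eqref{eq:growth} follows. In the setting of \cite{Hu}, and also under Assumption \ref{as:inside}, $C_n$ converges to the covariance of a law carried by no hyperplane, which is positive definite. Under Assumption \ref{as:inside} we use Lemma \ref{lem:design}(i),(iii). For $m=3$ it gives $\sum_id_i^{-3}=O_p(n\ln n)$. For $m=2$ it gives $\sum_id_i^{-3}=O_p(n^{3/2})$ and $\lambda_n/(n\ln n)\to\pi\rho_0/2$. In both cases \eqref{eq:growth} holds.

(ii) Let $p_1=0$, and let the other sensors cycle through the vertices of a fixed nondegenerate simplex, none of which is $0$. Let $M$ be the average of $D(x)D(x)^T$ over these vertices. Fix a unit vector $u$ and take the sources $p^\pm=\pm n^{-1/2}u$. For both, $\sum_id_i^{-3}=O(n^{3/2})$ and $F_n/n\to F=(\gamma/\sigma)^2(M+uu^T)$.

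If $\wh p$ were efficient for both, the sign of $u^TF\wh p$ would distinguish $p^+$ from $p^-$ with error probabilities tending to $\Phi(-\sqrt{u^TFu})$. But sensor $1$ is equidistant from $p^\pm$, so the Mahalanobis distance between the two means tends to $2(\gamma/\sigma)\sqrt{u^TMu}$. The least possible average error therefore tends to $\Phi(-(\gamma/\sigma)\sqrt{u^TMu})$, which is strictly larger. This is a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:step}(i)}

Substituting \eqref{eq:model} in \eqref{eq:gn} gives
\[
\wh p-p^0=\Big(\gamma\sum_i\wt D_i\wt D_i^T\Big)^{-1}\sum_i\wt D_i(\omega_i+\gamma R_i).
\]
Let $M_n=J^TJ$. By \eqref{eq:growth} and \eqref{eq:lam}, Lemma \ref{lem:lift}(ii) applies with $\lambda=\lambda_n$. It yields
\[
M_n^{-1/2}\sum_i\wt D_i\wt D_i^TM_n^{-1/2}=I+o_p(1),\qquad
M_n^{-1/2}\sum_i\wt D_i(\omega_i+\gamma R_i)=\sigma\Delta_n+o_p(1).
\]
Since $F_n=\gamma^2M_n/\sigma^2$, the claim follows. \qed

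\subsection{Proof of Theorem \ref{thm:fisher} and Proposition \ref{prop:step}(ii) for $m=2$}\label{pf:2d}

The integer $\log_2h-\lfloor\log_2h_0\rfloor$ is $O_p(1)$. Outside an event of arbitrarily small probability it takes one of finitely many values, and the expansion in Definition \ref{def:eff} does not involve $h$. So it suffices to treat each value separately. In both dimensions we may thus take $h$ to be a deterministic power of $2$ with $h\asymp h_0$.

For $m=2$ we have $nh^{1+\nu}\asymp\sqrt n$. Put
\[
\lambda=\frac{\pi\rho_0\nu}{2(1+\nu)}\,n\ln n,\qquad\psi_i=w(d_i/h)D_i ,
\]
so that $N_n\I=(\gamma/\sigma)^2\lambda I$. By Lemma \ref{lem:design}(iii) with $t=h$ and $t=2h$, each of
\begin{equation}\label{eq:sums}
\sum_{d_i\le2h}D_iD_i^T,\qquad\sum_i\psi_iD_i^T,\qquad\sum_i\psi_i\psi_i^T
\end{equation}
equals $\lambda(I+o_p(1))$.

\emph{Upper bound on $F_n$.} For a unit vector $u$, let $f(x)=u^TD(x)(\eta(x/B)-\eta(x/h))$. This is the sum of $t^{-1}\phi(x/t)$ over $t=h,2h,4h,\dots,B/2$, where $\phi(x)=u^TD(x)(\eta(x/2)-\eta(x))$ belongs to $C_c^\infty$. The lower bound on $S$ gives
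\[
\|t^{-1}\phi(\cdot/t)\|_S^2\le C\int|\F\phi(\xi)|^2(1+\|\xi\|/t)^{\kappa}d\xi\le Ct^{-\kappa}.
\]
Summing the norms, $\|f\|_S^2\le Ch^{-\kappa}=O(n)$. Lemma \ref{lem:cm}, applied to $Ju$ and $f(p^0-\cdot)$, now shows that
\[
u^TF_nu\le O(n)+(\gamma/\sigma)^2\sum_{d_i\le2h}(u^TD_i)^2
\]
uniformly in $u$. Thus $F_n\preceq(1+o_p(1))N_n\I$.

\emph{A linear statistic.} Let $\bar\psi$ be the average of $\psi_i$ over $\{i:d_i\le2h\}$. By Lemma \ref{lem:design}(ii), this set has size of order $nh^2$, and $\bar\psi=O_p(1/h)$. Define
\[
\Lin x=(\gamma\lambda)^{-1}\sum_{d_i\le2h}(\psi_i-\bar\psi)x_i .
\]
The weights sum to zero, so $g_i$ may be replaced by $g_i-g_0$ in $\Lin e$. Given the sensors, the $L^2$ norm of $\sum_{d_i\le2h}(\psi_i-\bar\psi)(g_i-g_0)$ is at most
\[
C\sum_{d_i\le2h}(d_i^{-1}+\|\bar\psi\|)d_i^\nu=O_p(nh^{1+\nu})=O_p(\sqrt n).
\]
The conditional $L^2$ norm of $\bar\psi\sum_{d_i\le2h}\omega_i$ is also $O_p(\sqrt n)$, and $\bar\psi\sum_{d_i\le2h}D_i^T=O_p(n)$. Since $n=o(\lambda)$, these bounds and \eqref{eq:sums} give
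\begin{gather*}
\gamma\Lin J=I+o_p(1),\qquad N_n\Lin\Sigma\Lin^T=\I^{-1}+o_p(1),\\
\Lin e=(\gamma\lambda)^{-1}\sum_i\psi_i\omega_i+o_p(\lambda^{-1/2}).
\end{gather*}
Lemma \ref{lem:crit} proves Theorem \ref{thm:fisher} for $m=2$ and gives $F_n^{1/2}\Lin e=\Delta_n+o_p(1)$.

\emph{The estimator.} Substitution in \eqref{eq:gn} gives
\[
\wh p-p^0=\Big(1-\frac\gamma{\wh\gamma}\Big)(\wt p-p^0)+\Big(\wh\gamma\sum_iw_i\wt D_i\wt D_i^T\Big)^{-1}\sum_iw_i\wt D_i(\omega_i+\gamma R_i+\tau_i),
\]
where
\[
\tau_i=(g_i-g_0)+\big(\mu(h)-\wh a-\wh\gamma\ln h\big)+(\gamma-\wh\gamma)\ln(s_i/h).
\]
The first term is $O_p(rh^\nu)=o_p(\lambda^{-1/2})$. Suppose that $\|\wt p-p^0\|\le Kr$ and $n$ is large. By Lemma \ref{lem:lift}(i), a sensor with $w_i\ne0$ has $d_i\le3h$, $\|\wt D_i\|\le C/d_i$ and $|\ln(s_i/h)|\le C+\ln(3h/d_i)$. By Lemma \ref{lem:design}(ii),
\[
\E\sum_{d_i\le3h}\frac{|g_i-g_0|}{d_i}\le Cnh^{1+\nu},\qquad
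\E\sum_{d_i\le3h}\frac{1+\ln(3h/d_i)}{d_i}\le Cnh .
\]
With \eqref{eq:calneed}, this gives $\sum_iw_i\wt D_i\tau_i=O_p(\sqrt n)=o_p(\sqrt\lambda)$. Finally, $\sum_id_i^{-3}=O_p(n^{3/2})=o_p(n\sqrt\lambda)$, so Lemma \ref{lem:lift}(ii) applies. Hence
\[
\wh p-p^0=(\gamma\lambda)^{-1}\sum_i\psi_i\omega_i+o_p(\lambda^{-1/2})=\Lin e+o_p(\lambda^{-1/2}),
\]
and $\wh p$ is efficient. \qed

\subsection{Proof of Theorem \ref{thm:fisher} and Proposition \ref{prop:step}(ii) for $m=3$}

Put $\vartheta=\sigma^2/\rho_0$ and $u_i=(p^0-p_i)/h_0$. Note that $N_n=nh_0$, $nh_0^3=h_0^{-2\nu}$ and $S_\infty(\xi)\asymp\|\xi\|^{-\kappa}$. The distributional Fourier transform of $\|x\|^{-2}$ on $\R^3$ is $2\pi^2/\|\xi\|$, so $\F D(\xi)=-2\pi^2\mathrm i\,\xi/\|\xi\|^3$. Therefore
\begin{equation}\label{eq:I}
\I=\frac{\gamma^2}{(2\pi)^3}\int\frac{\F D\,(\F D)^*}{\vartheta+S_\infty}\,d\xi ,
\end{equation}
which is finite and positive definite.

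\medskip\noindent\emph{Part 1: upper bound on $F_n$.}
Let $W=\vartheta/(\vartheta+S_\infty)$. Then $(1-W)\F D\in L^1$ and $W\F D\in L^2$. Let $f_0$ be the real continuous function with transform $(1-W)\F D$, and put $\psi=D-f_0$. Thus $\psi\in L^2$ and $\F\psi=W\F D$.

For a unit vector $u$, the function $f(x)=h_0^{-1}u^Tf_0(x/h_0)$ has transform $(1-W(h_0\xi))u^T\F D(\xi)$. Write $f=f_1+f_2$, where $f_2$ carries the frequencies $\|\xi\|\le1$. Every derivative of $f_2$, including $f_2$ itself, is bounded uniformly in $n$. Hence $\|\eta(\cdot/B)f_2\|_S=O(1)$. By a change of variables,
\[
\frac{\|f_1\|_S^2}{nh_0}=\frac1{(2\pi)^3}\int_{\|\xi\|>h_0}\frac{(1-W)^2|u^T\F D|^2}{h_0^{-\kappa}S(\xi/h_0)}\,d\xi
\to\frac1{(2\pi)^3}\int\frac{(1-W)^2|u^T\F D|^2}{S_\infty}\,d\xi .
\]
The convergence is dominated by $C\|\xi\|^{-4}\min\{\|\xi\|^\kappa,\|\xi\|^{-\kappa}\}$.

Next, $u^TD_i-f(p^0-p_i)=h_0^{-1}u^T\psi(u_i)$. By Lemma \ref{lem:design}(ii) and Plancherel's identity,
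\[
\frac1{nh_0\sigma^2}\sum_i\big(u^TD_i-f(p^0-p_i)\big)^2\to\frac1{(2\pi)^3}\int\frac{W^2|u^T\F D|^2}{\vartheta}\,d\xi
\]
in probability. Both convergent sequences are quadratic forms in $u$, so the convergence is uniform over unit vectors. The function $f_1+\eta(\cdot/B)f_2$ agrees with $f$ at every $p^0-p_i$, and $(1-W)^2/S_\infty+W^2/\vartheta=1/(\vartheta+S_\infty)$. Lemma \ref{lem:cm} and \eqref{eq:I} therefore give
\begin{equation}\label{eq:upper}
F_n\preceq(1+o_p(1))N_n\I .
\end{equation}

\noindent\emph{Part 2: the cells.}
As in Section \ref{pf:2d}, take $h\asymp h_0$ deterministic. Since $r=o(\ell)$, with probability tending to one $c_0$ is among the at most $27$ lattice points within sup-norm distance $\ell$ of $p^0$. It suffices to analyze \eqref{eq:block} for each of these deterministic choices. The matrices $A_q$ then depend only on the sensors. Put
\[
\Lambda=\ln\ln n,\qquad\epsilon_n=\Lambda^{3/2}(\ln n)^{-\nu}.
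\]
Then $H\asymp h_0\Lambda$, and $\epsilon_n\Lambda^j\to0$ for every $j$. Each of $n\ell^3$, $\ell/r$ and $|\Q|$ is at least $n^c$ for large $n$.

There are at most $n$ cells in use, all within $O(1/\ln n)$ of $p^0$. By Chernoff's inequality and a union bound, all of them contain $(1+o_p(1))n\rho_0\ell^3$ sensors, uniformly. So the fraction of sensors discarded from a cell is uniformly $o_p(1)$. With probability tending to one,
\begin{equation}\label{eq:count}
k\ge cn\ell^3\ge(2L+1)^3,\qquad k(2L+1)^3\le CnH^3 .
\end{equation}

\noindent\emph{Part 3: the covariance estimate.}
In this part we condition on sensors that satisfy \eqref{eq:count}. Let $g_i^\circ$ be the value of $g$ at the center of the cell containing $p_i$, and put $\zeta_q=A_q(g^\circ+\omega)$. By stationarity, the $\zeta_q$ are centered Gaussian vectors with a common covariance $\Omega\succeq\sigma^2I$. Also,
\begin{equation}\label{eq:center}
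\E\|A_qe-\zeta_q\|^2\le CnH^3\ell^{2\nu}\le C\epsilon_n^2 .
\end{equation}
On a block $q\in\Q$, the numbers $\ln d_i$ vary by at most $C/\|q\|$. Hence $\|A_q(y-e)\|^2\le CnH^3\|q\|^{-2}$. The average of this bound over $\Q$ is $O(nH^5\ln^2n)$, which is $O(n^{-c})$ because $\nu<1$. Thus
\begin{equation}\label{eq:train}
|\Q|^{-1}\sum_{q\in\Q}\|A_qy-\zeta_q\|^2=O_p(\epsilon_n^2).
\end{equation}

Fix a unit vector $v$ and let $\beta=U^Tv$, so that $\sum_j\beta_j=0$ and $\|\beta\|_1^2\le(2L+1)^3$. The vector $(v^T\zeta_q)_{q\in\Q}$ has covariance $\sigma^2I+T$, where $T$ comes from $g$. By $S\le C\|\xi\|^{-\kappa}$ and \eqref{eq:fbm}, we have $0\preceq T\preceq CT'$, where
\[
T'_{qq'}=-k\sum_{j,j'}\beta_j\beta_{j'}\|H(q-q')+\ell(j-j')\|^{2\nu}.
\]
For $\|q-q'\|\ge4$, expand in $\ell(j-j')$. The constant and linear terms cancel because $\sum_j\beta_j=0$. Using the trivial bound for the other pairs, we get
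\[
|T'_{qq'}|\le Ck\|\beta\|_1^2H^{2\nu}(1+\|q-q'\|)^{2\nu-2}\le C\Lambda^\kappa(1+\|q-q'\|)^{2\nu-2}.
\]
The Frobenius norm is monotone on positive semidefinite matrices. Splitting the pairs at $\|q-q'\|=|\Q|^{1/6}$ therefore gives
\[
\operatorname{Var}\Big(\frac1{|\Q|}\sum_{q\in\Q}(v^T\zeta_q)^2\Big)=\frac{2\|\sigma^2I+T\|_F^2}{|\Q|^2}
\le C\Lambda^{2\kappa}\big(|\Q|^{-1/2}+|\Q|^{-2(1-\nu)/3}\big)\le Cn^{-c}.
\]
By polarization, a bound of the same form holds for each of the $O(L^6)$ entries of $|\Q|^{-1}\sum_q\zeta_q\zeta_q^T$. So this matrix is within $O_p(n^{-c})$ of $\Omega$.

Let $\Omega_0=A_0\Sigma A_0^T$. The triangle inequality, in the empirical $L^2$ norm with \eqref{eq:train} and in $L^2$ with \eqref{eq:center}, now gives
\begin{equation}\label{eq:cov}
\|\Omega^{-1/2}\wh\Omega\Omega^{-1/2}-I\|+\|\Omega^{-1/2}\Omega_0\Omega^{-1/2}-I\|=O_p(\epsilon_n).
\end{equation}
Since $\|\Omega^{-1}\|\le\sigma^{-2}$, it follows that $\|\wh\Omega^{-1}-\Omega^{-1}\|=O_p(\epsilon_n)$.

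\medskip\noindent\emph{Part 4: block $0$ retains the information.}
Let $X$ be $(nh_0^3)^{-1/2}A_0$ times the matrix with rows $(\ln d_i,h_0D_i^T)$. Let $V=(X^T\Omega^{-1}X)^{-1}$, and let $V_{22}$ be its lower right $3\times3$ block. We claim that $V$ exists with probability tending to one, and that
\begin{equation}\label{eq:V}
V=O_p(1),\qquad V_{22}\preceq(1+o_p(1))\gamma^2\I^{-1}.
\end{equation}

Take a radial $\varphi_0\in C_c^\infty(\R^3)$ with $\int\varphi_0=0$ and $\int\varphi_0(x)\ln\|x\|\,dx=1$. Take an odd $\varphi_1\in C_c^\infty(\R^3;\R^3)$, and let $\varphi=(\varphi_0,\varphi_1^T)^T$ be supported in $\|x\|\le K$. To each kept sensor in a cell $j$ of block $0$ with $\|\ell j\|\le Kh_0$, give the weight $\varphi(-\ell j/h_0)$ minus the average of these values over those cells. Give all other sensors weight zero, and call the weights $\phi_i$.

The subtracted average tends to $0$, because $\ell/h_0\to0$, $H/h_0\to\infty$ and $\int\varphi=0$. By Part 2 and the uniform continuity of $\varphi$,
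\begin{equation}\label{eq:weights}
\sum_i\phi_i=0,\qquad\sum_i\|\phi_i-\varphi(u_i)\|^2=o_p(nh_0^3),
\end{equation}
and only sensors with $d_i\le Ch_0$ contribute. The rows of $(nh_0^3)^{-1/2}[\phi_1,\dots,\phi_n]$ lie in the row space of $A_0$, so this matrix equals $GA_0$ for some $G$.

The functions $\ln\|x\|$ and $D$ are locally square integrable on $\R^3$. By \eqref{eq:weights}, the Cauchy--Schwarz inequality, Lemma \ref{lem:design}(ii) and parity,
\[
GX=\frac1{nh_0^3}\sum_i\phi_i\,\big(\ln\|u_i\|,\,D(u_i)^T\big)\to\rho_0\begin{bmatrix}1&0\\0&\int\varphi_1D^T\end{bmatrix}
\]
in probability. Likewise, by \eqref{eq:weights}, the bound $\E(g_i-g_0)^2\le Cd_i^{2\nu}$ given the sensors, and Lemma \ref{lem:design}(iv), the vector $GA_0e$ differs from
\[
(nh_0^3)^{-1/2}\sum_i\varphi(u_i)\omega_i+\rho_0h_0^{-\nu}\int\varphi(x)g(p^0-h_0x)\,dx
\]
by a term whose conditional $L^2$ norm is $o_p(1)$. Hence
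\[
G\Omega_0G^T\to\frac{\rho_0^2}{(2\pi)^3}\int\F\varphi\,(\F\varphi)^*(\vartheta+S_\infty)\,d\xi
\]
in probability. Dominated convergence applies here because $\F\varphi(0)=0$ and $\kappa<5$. By \eqref{eq:cov}, $G\Omega G^T$ has the same limit.

For vector-valued functions write $\langle f,f'\rangle=(2\pi)^{-3}\int\F f\,(\F f')^*(\vartheta+S_\infty)\,d\xi$. Then
\[
\int\varphi_1D^T=\langle\varphi_1,\psi/\vartheta\rangle,\qquad\langle\psi/\vartheta,\psi/\vartheta\rangle=\I/\gamma^2 .
\]
When $GX$ is invertible, $X$ has full column rank, and the Gauss--Markov theorem gives $V\preceq(GX)^{-1}G\Omega G^T(GX)^{-T}$. If $\int\varphi_1D^T$ is invertible, the right side converges in probability, and its lower right block tends to
\[
\langle\varphi_1,\psi/\vartheta\rangle^{-1}\langle\varphi_1,\varphi_1\rangle\langle\varphi_1,\psi/\vartheta\rangle^{-T}.
\]
So \eqref{eq:V} follows once we show that $\varphi_1$ can be chosen arbitrarily close to $\psi/\vartheta$ in the norm $(\operatorname{tr}\langle f,f\rangle)^{1/2}$.

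First approximate $\F\psi/\vartheta$ by a smooth function with compact support away from $0$. Its inverse transform $f$ is a Schwartz function. We may take $f$ real and odd, since $\psi$ is real and odd and $S_\infty$ is even. Now let $\varphi_1=\eta(\cdot/t)f$. The error $f_t=f-\varphi_1$ is odd, so $\|\F f_t(\xi)\|\le\|\xi\|\int\|x\|\|f_t(x)\|\,dx$. As $\kappa<5$,
\[
\operatorname{tr}\langle f_t,f_t\rangle\le C\int\|f_t\|^2dx+C\Big(\int\|x\|\|f_t\|\,dx\Big)^2\to0\qquad(t\to\infty).
\]
This proves \eqref{eq:V}.

Let $\Lin$ be $\gamma^{-1}N_n^{-1/2}$ times the last three rows of $VX^T\Omega^{-1}A_0$. The last three columns of $X$ are $N_n^{-1/2}A_0J$, so $\gamma\Lin J=I$. By \eqref{eq:cov} and \eqref{eq:V}, $\Lin\Sigma\Lin^T\preceq(1+o_p(1))(N_n\I)^{-1}$. With \eqref{eq:upper}, Lemma \ref{lem:crit} proves Theorem \ref{thm:fisher} for $m=3$ and gives $F_n^{1/2}\Lin e=\Delta_n+o_p(1)$.

\medskip\noindent\emph{Part 5: the estimator.}
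Define $\wt X$ like $X$, with $(\ln s_i,\wt D_i)$ in place of $(\ln d_i,D_i)$, and let $R=(R_i)_i$. Then $A_0y=\wt X\theta+A_0(\gamma R+e)$, where
\[
\theta=\begin{bmatrix}h_0^{-\nu}\gamma\\ \sqrt{N_n}\,\gamma(p^0-\wt p)\end{bmatrix}.
\qquad\text{Put}\qquad
\check\theta=\begin{bmatrix}h_0^{-\nu}\check\gamma\\ \sqrt{N_n}\,\check\delta\end{bmatrix}.
\]
Rescaling the columns in \eqref{eq:block} gives
\[
\check\theta-\theta=(\wt X^T\wh\Omega^{-1}\wt X)^{-1}\wt X^T\wh\Omega^{-1}A_0(\gamma R+e).
\]
For $x\in\R^n$ we have $\|A_0x\|\le k^{-1/2}\sum_{d_i\le2H}|x_i|$. Lemmas \ref{lem:design}(ii) and \ref{lem:lift}(i), with $nr^3=1$, give
\[
\|A_0R\|=O_p\Big(\frac{r^2nH}{\sqrt{n\ell^3}}\Big)=O_p\big(L\sqrt{r/\ell}\big),\qquad
\|\wt X-X\|=O_p\Big(\frac{rnH^2}{n\ell^3}\Big)=O_p(L^2r/\ell).
\]
Both are $O_p(n^{-c})$. Since $A_0$ has norm one and annihilates constants,
\begin{gather*}
\|X\|^2\le\frac1{nh_0^3}\sum_{d_i\le2H}\Big(\ln^2\frac{d_i}H+\frac{h_0^2}{d_i^2}\Big)=O_p(\Lambda^3),\\
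\|A_0(e-\omega)\|^2=O_p(nH^{3+2\nu})=O_p(\Lambda^\kappa),\qquad\|A_0\omega\|^2=O_p(L^3).
\end{gather*}
Given the sensors, $A_0\omega\sim\mathcal N(0,\sigma^2I)$ is independent of $\wh\Omega$, because $0\notin\Q$. As $X$ has only four columns, this gives
\[
X^T(\wh\Omega^{-1}-\Omega^{-1})A_0\omega=O_p(\Lambda^{3/2}\epsilon_n)=o_p(1).
\]
The norm bounds give $X^T(\wh\Omega^{-1}-\Omega^{-1})A_0(e-\omega)=O_p(\Lambda^{(3+\kappa)/2}\epsilon_n)=o_p(1)$. Altogether,
\[
\wt X^T\wh\Omega^{-1}\wt X=V^{-1}+o_p(1),\qquad
\wt X^T\wh\Omega^{-1}A_0(\gamma R+e)=X^T\Omega^{-1}A_0e+o_p(1).
\]
By \eqref{eq:cov}, the conditional covariance of $VX^T\Omega^{-1}A_0e$ is at most $(1+o_p(1))V$. Since $V=O_p(1)$, we obtain
\[
\check\theta-\theta=VX^T\Omega^{-1}A_0e+o_p(1)=O_p(1).
\]
In particular $\check\gamma-\gamma=O_p(h_0^\nu)$. Finally, $rh_0^\nu=o(h_0^{1+\nu})=o(N_n^{-1/2})$, so
\[
\wh p-p^0=\Big(1-\frac\gamma{\check\gamma}\Big)(\wt p-p^0)+\frac{\check\delta-\gamma(p^0-\wt p)}{\check\gamma}=\Lin e+o_p(N_n^{-1/2}).
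\]
Thus $\wh p$ is efficient. \qed

\subsection{Proof of Proposition \ref{prop:lan}}

Let $\lambda=\lambda_{\min}(F_n)$. We first check that $\sum_id_i^{-4}=o_p(\lambda^2)$. Without shadowing this follows from $\sum_id_i^{-4}\le(\sum_id_i^{-3})^{4/3}$, \eqref{eq:growth} and \eqref{eq:lam}. With shadowing, $\sum_id_i^{-4}=O_p(n^{4/m})=o_p(N_n^2)$, and Theorem \ref{thm:fisher} applies.

In particular $\|F_n^{-1/2}t\|=o_p(\min_id_i)$. By Taylor's theorem, moving the source by $F_n^{-1/2}t$ shifts the mean of $y$ by $\gamma JF_n^{-1/2}t+z$, where $\|z\|^2=O_p(\lambda^{-2}\sum_id_i^{-4})=o_p(1)$. Since $\Sigma\succeq\sigma^2I$, we have $z^T\Sigma^{-1}z=o_p(1)$. The formula for a Gaussian likelihood ratio gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:ls}}

Condition on the sensors and let $x=(d_i^2)_i$. Then $\Pi x=x$ and $n(\operatorname{tr}C_n)^2\le\|x\|^2\le Cn$. Write $\Gamma=bx+v$, where the $v_i$ are independent and centered, with bounded fourth moments. As $\Pi$ has rank at most $m+2$, we have $\E\|\Pi v\|^2\le C$. Therefore
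\[
\|\Pi\Gamma\|^2=b^2\|x\|^2+2bx^Tv+\|\Pi v\|^2=b^2\|x\|^2+O_p(\sqrt n).
\]
By Chebyshev's inequality, $\|\Gamma\|^2=b^4\|x\|^2+O_p(\sqrt n)$. Hence $\wh b=b+O_p(n^{-1/2})$. Formula \eqref{eq:ls} returns $p^0$ exactly when $\Gamma_i/\wh b$ is replaced by $d_i^2$. Consequently
\[
\wt p-p^0=-\frac1{2n\wh b}\,C_n^{-1}\sum_i(p_i-\bar p)\big(v_i+(b-\wh b)d_i^2\big)=O_p(n^{-1/2}),
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{prop:cal}}

Let $x(s)=(1,\ln s)^T$, and let $z(t)$ be the vector with entries $\wh a(t)+\wh\gamma(t)\ln t-\mu(t)$ and $\wh\gamma(t)-\gamma$. The normal equations of \eqref{eq:cal} are
\[
\frac1{nt^m}\sum_i(\chi xx^T)(s_i/t)\,z(t)=\frac1{nt^m}\sum_i(\chi x)(s_i/t)\Big(\omega_i+g_i-g_0+\gamma\ln\frac{d_i}{s_i}\Big).
\]
The functions $\chi x$ and $\chi xx^T$ are Lipschitz and supported in $[1,3]$. Also $\max_i|s_i-d_i|=O_p(r)$ by Theorem \ref{thm:strong}. With probability tending to one, only sensors with $t/2\le d_i\le4t$ contribute. Replacing $s_i$ by $d_i$ therefore changes each normalized sum by $O_p(r/t)$.

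After this replacement, the matrix on the left tends in probability to $\rho_0G$, where $G=\int(\chi xx^T)(\|u\|)\,du$ is positive definite. The $\omega_i$ contribute $O_p((nt^m)^{-1/2})=O_p(r/t)$ on the right. Lemma \ref{lem:design}(iv) gives
\[
z(t)=G^{-1}\int(\chi x)(\|u\|)\big(g(p^0-tu)-g_0\big)\,du+o_p(t^\nu)+O_p(r/t).
\]
The integral is $O_p(t^\nu)$, which proves the first claim.

Let $\phi(u)$ be the second entry of $G^{-1}(\chi x)(\|u\|)$. By the definition of $G$, $\int\phi=0$ and $\int\phi(u)\ln\|u\|\,du=1$, so $\phi\neq0$. The leading term of $\wh\gamma(t)-\gamma$ is the centered Gaussian variable $Y_t=\int\phi(u)g(p^0-tu)\,du$. For $t\le1$,
\[
Ct^{2\nu}\ge\operatorname{Var}Y_t=\frac{1}{(2\pi t)^m}\int|\F\phi(\xi)|^2S(\xi/t)\,d\xi\ge ct^{2\nu}\int\frac{|\F\phi(\xi)|^2}{(1+\|\xi\|)^{\kappa}}\,d\xi .
\]
Take $t=n^{-1/10}$. Since $r/t^2\le n^{-2/15}=o(t^\nu)$, we get $\wh\gamma(t)-\wh\gamma(t^2)=Y_t+o_p(t^\nu)$. The variance of $t^{-\nu}Y_t$ is bounded above and away from zero, so
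\[
\ln|\wh\gamma(t)-\wh\gamma(t^2)|=\nu\ln t+O_p(1).
\]
Hence $\wh\nu-\nu=O_p(1/\ln n)$, and \eqref{eq:band} gives $\ln(\wh h/h_0)=O_p(1)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Efficiency in case (i) follows from Propositions \ref{prop:step}(i) and \ref{prop:ls}. In case (ii), Theorem \ref{thm:strong} and Proposition \ref{prop:cal} supply the hypotheses of Proposition \ref{prop:step}(ii). To obtain \eqref{eq:calneed}, apply Proposition \ref{prop:cal} to each of the finitely many deterministic values of $\wh h$ considered in Section \ref{pf:2d}, and note that $r/h_0=h_0^\nu$ when $m=2$. The proofs above show that the fallback is used with probability tending to zero. Consistency follows from $\lambda_{\min}(F_n)\to\infty$, and the limit law in (ii) follows from Theorem \ref{thm:fisher}.

Finding the strongest sensor and evaluating \eqref{eq:gn}, \eqref{eq:ls}, \eqref{eq:cal} and \eqref{eq:band} take $O(n)$ operations, since every regression has a bounded number of columns. In the block iteration, if $(|\Q|+1)(2L+1)^6>n$, then necessarily $k<(2L+1)^3$ and the algorithm stops. Otherwise, assigning sensors to cells costs $O(n)$. Each block then costs $O(L^6)$, for a total of $O(n)$. The final solve costs $O(L^9)=O(n)$. \qed

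\section*{Appendix B: Auxiliary lemmas}

\begin{lem}\label{lem:design}
Let Assumption \ref{as:inside} hold. Put $r=n^{-1/m}$, let $t=t_n>0$ be deterministic, and write $u_i=(p^0-p_i)/t$.
\begin{enumerate}[(i)]
\item $\min_id_i=O_p(r)$, $\sum_id_i^{-m}=O_p(n\ln n)$, and $\sum_id_i^{-j}=O_p(r^{-j})$ for $j>m$.
\item For $\phi\in L^1(\R^m)$, $\E\sum_i|\phi(u_i)|\le Cnt^m\|\phi\|_1$. If $t\to0$ and $nt^m\to\infty$, then $(nt^m)^{-1}\sum_i\phi(u_i)\to\rho_0\int\phi$ in probability.
\item If $m=2$ and $t\asymp n^{-\beta}$ with $0\le\beta<1/2$, then
\[
\sum_{d_i\le t}D_iD_i^T=\pi\rho_0(\tfrac12-\beta)\,n\ln n\,(I+o_p(1)).
\]
\item Let Assumption \ref{as:shadow} also hold, with $t\to0$ and $nt^m\to\infty$. For bounded measurable $\phi$ of compact support, the $L^2$ norm of
\[
\frac1{nt^m}\sum_i\phi(u_i)(g_i-g_0)-\rho_0\int\phi(u)\big(g(p^0-tu)-g_0\big)\,du
\]
is $o(t^\nu)$.
\end{enumerate}
\end{lem}

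\begin{proof}
(i) For fixed $K$ and large $n$, $\Prob(\min_id_i>Kr)\le e^{-cK^m}$. Also $\Prob(\min_id_i\le\varepsilon r)\le C\varepsilon^m$ and $\E\sum_{d_i>\varepsilon r}d_i^{-j}\le Cn\int_{\varepsilon r}^Bs^{m-1-j}ds$. Apply Markov's inequality.

(ii) The first bound is a change of variables. If $\phi$ is bounded with compact support, the normalized sum has mean $\int\phi(u)\rho(p^0-tu)\,du\to\rho_0\int\phi$ and variance $O(1/(nt^m))$. The first bound extends the convergence to all of $L^1$.

(iii) As in (i), we may restrict the sum to $d_i>\varepsilon r$. Its entries then have variance $O(nr^{-2})=O(n^2)$. Its mean is
\[
n\int_{\varepsilon r}^t\frac{ds}s\int_{\|u\|=1}uu^T\rho(p^0-su)\,du .
\]
The inner integral is bounded and tends to $\pi\rho_0I$ as $s\to0$, which gives the claim.

(iv) Given $g$, the summands are i.i.d. The expected conditional variance of the normalized sum is $O(t^{2\nu}/(nt^m))$. The conditional mean of the displayed difference is
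\[
\int\phi(u)\big(\rho(p^0-tu)-\rho_0\big)\big(g(p^0-tu)-g_0\big)\,du ,
\]
whose $L^2$ norm is $o(t^\nu)$ by Minkowski's inequality.
\end{proof}

\begin{lem}\label{lem:lift}
Define $R_i=\ln d_i-\ln s_i-\wt D_i^T(p^0-\wt p)$.
\begin{enumerate}[(i)]
\item If $\|\wt p-p^0\|\le Kr$, then $d_i\le(1+K)s_i$ and $|s_i-d_i|\le(1+K)r$ for all $i$. With $C$ depending only on $K$,
\[
|\ln s_i-\ln d_i|\le Cr/d_i,\qquad\|\wt D_i-D_i\|\le Cr/d_i^2,\qquad|R_i|\le Cr^2/d_i^2 .
\]
\item Let $r=n^{-1/2}$ and $\wt p-p^0=O_p(r)$. Let $h\in(0,\infty]$ and $\lambda\ge cn$ be deterministic, with $\sum_id_i^{-3}=o_p(n\sqrt\lambda)$. Then, with $\psi_i=w(d_i/h)D_i$,
\[
\sum_iw_i\wt D_i\wt D_i^T=\sum_i\psi_iD_i^T+o_p(\lambda),\qquad
\sum_iw_i\wt D_i(\omega_i+\gamma R_i)=\sum_i\psi_i\omega_i+o_p(\sqrt\lambda).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) In $\R^{m+1}$ put $z_i=(p^0-p_i,0)$ and $v=(\wt p-p^0,r)$. Then $d_i=\|z_i\|$, $s_i=\|z_i+v\|$ and $\|v\|\le(1+K)r$. For $0\le t\le1$, the last coordinate of $z_i+tv$ is $tr$, so
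\[
d_i\le\|p^0-p_i+t(\wt p-p^0)\|+Ktr\le(1+K)\|z_i+tv\| .
\]
The whole segment from $z_i$ to $z_i+v$ thus stays at distance at least $d_i/(1+K)$ from the origin. For $j\ge1$, the $j$th derivatives of $\ln\|z\|$ are $O(\|z\|^{-j})$, and Taylor's theorem gives the bounds. For $R_i$ we expand at $z_i+v$. The last coordinate contributes a linear term $-r^2/s_i^2$, which is also $O(r^2/d_i^2)$.

(ii) Let $\Psi(z)=w(\|z\|/h)z_{1:m}/\|z\|^2$. Its $j$th derivatives are $O(\|z\|^{-1-j})$ for $j\le2$, uniformly in $h$. We have $\psi_i=\Psi(z_i)$ and $w_i\wt D_i=\Psi(z_i+v)$. On the event in (i),
\begin{gather*}
w_i\wt D_i\wt D_i^T=\psi_iD_i^T+O(rd_i^{-3}),\qquad w_i\wt D_iR_i=O(r^2d_i^{-3}),\\
w_i\wt D_i=\psi_i+\nabla\Psi(z_i)v+O(r^2d_i^{-3}).
\end{gather*}
Put $T=\sum_id_i^{-3}$. The matrices $\nabla\Psi(z_i)$ do not depend on the noise, so
\[
\sum_i\omega_i\nabla\Psi(z_i)=O_p\Big(\big(\textstyle\sum_id_i^{-4}\big)^{1/2}\Big)=O_p(T^{2/3}).
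\]
The vector $v$ is common to all $i$ and factors out of this sum. Also $\sum_id_i^{-3}|\omega_i|=O_p(T)$. The two errors in the statement are therefore $O_p(rT)$ and $O_p(rT^{2/3}+r^2T)$. These are $o_p(\lambda)$ and $o_p(\sqrt\lambda)$, because $\lambda\ge cn$.
\end{proof}

The last two lemmas are standard consequences of the Cauchy--Schwarz inequality and the Gauss--Markov argument.

\begin{lem}\label{lem:cm}
Let Assumption \ref{as:shadow} hold. Let $f\in L^2(\R^m)$ be real and continuous, with $\|f\|_S^2:=(2\pi)^{-m}\int|\F f|^2/S\,d\xi<\infty$. Then for every $x\in\R^n$,
\[
x^T\Sigma^{-1}x\le\|f\|_S^2+\sigma^{-2}\sum_i(x_i-f(p_i))^2 .
\]
Moreover, $\|f(p^0-\cdot)\|_S=\|f\|_S$.
\end{lem}

\begin{proof}
Since $S\in L^1$, we have $\F f\in L^1$. Fix the sensors and let $v\in\R^n$. Fourier inversion and the Cauchy--Schwarz inequality give $(\sum_iv_if(p_i))^2\le\|f\|_S^2\operatorname{Var}(\sum_iv_ig_i)$. Write $x_i=f(p_i)+(x_i-f(p_i))$ and use Cauchy--Schwarz again to get
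\[
(v^Tx)^2\le(v^T\Sigma v)\Big(\|f\|_S^2+\sigma^{-2}\sum_i(x_i-f(p_i))^2\Big).
\]
Take $v=\Sigma^{-1}x$. The last claim holds because $S$ is even.
\end{proof}

\begin{lem}\label{lem:crit}
Let $\I$ be positive definite and $F_n\preceq(1+o_p(1))N_n\I$. Let $\Lin$ be an $m\times n$ matrix that is nonrandom given the sensors, with $\gamma\Lin J=I+o_p(1)$ and $\Lin\Sigma\Lin^T\preceq(1+o_p(1))(N_n\I)^{-1}$. Then $F_n/N_n\to\I$ in probability, and $F_n^{1/2}\Lin e=\Delta_n+o_p(1)$.
\end{lem}

\begin{proof}
Replacing $\Lin$ by $(\gamma\Lin J)^{-1}\Lin$ preserves the hypotheses and changes $\Lin e$ by $o_p(N_n^{-1/2})$. So assume $\gamma\Lin J=I$, in which case $F_n$ is invertible. Given the sensors, $\Lin e-F_n^{-1/2}\Delta_n$ has covariance $\Lin\Sigma\Lin^T-F_n^{-1}$, which is therefore positive semidefinite. Hence
\[
(1-o_p(1))\I^{-1}\preceq N_nF_n^{-1}\preceq N_n\Lin\Sigma\Lin^T\preceq(1+o_p(1))\I^{-1}.
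\]
This proves the first claim. It also shows that the covariance above is $o_p(1/N_n)$, which proves the second.
\end{proof}

\end{document}
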